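\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\e}{\varepsilon}

\title[Limits on the metric in the $T_1$ inequality]{Limits on the metric in the $T_1$ transportation inequality for SPDEs with locally monotone drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
Li and Wang proved ${\bf T_1}(C)$ in the metric of $L^2([0,T];V)$ for a class of locally monotone SPDEs. We ask how much stronger the metric can be when the data are smooth in space. For the Burgers equation with a smooth initial value and any nonzero smooth additive noise, and also for a class of bounded multiplicative noises, ${\bf T_1}(C)$ holds in $L^q([0,T];W^{s,p})$, $s>1/p$, if and only if $s-1/p\le\min\{1,1/2+1/q\}$. The best constant is then of order $\nu^{-2(s-1/p)}$ in the viscosity $\nu\le1$. For the whole class there is no gain in the scale $L^q([0,T];H^s)$, $q\ge2$, $s\ge1$: we construct a Navier-Stokes flow in a square duct, with smooth additive noise, that satisfies ${\bf T_1}(C)$ only for $(q,s)=(2,1)$. For the planar no-slip Navier-Stokes equation with a suitable smooth noise, we rule out $q=2$, $s>5/2$.

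\vskip0.3cm
\noindent{\bf Keywords} Transportation inequality, Locally monotone SPDE, Burgers equation, Navier-Stokes equation, Tail estimates.

\vskip0.3cm
\noindent{\bf Mathematics Subject Classification (2020)} 60E15; 60H15; 35Q30.

\section{Introduction}

Consider two Borel probability measures $P,Q$ on a metric space $(\mathcal X,d)$. Their Wasserstein distance $W_1(Q,P)$ is the infimum of $\int d(x,y)\,\pi(dx,dy)$ over the couplings $\pi$ of $Q$ and $P$. The relative entropy $H(Q|P)$ equals $\int\log\frac{dQ}{dP}\,dQ$ when $Q\ll P$ and is infinite otherwise.

\begin{definition}
We write $P\in{\bf T_1}(C)$ if $W_1(Q,P)\le\sqrt{2C\,H(Q|P)}$ for every $Q$.
\end{definition}

Inequalities of this kind go back to Marton \cite{Mar} and Talagrand \cite{Tal}. Bobkov and G\"otze \cite{BG} identified ${\bf T_1}(C)$ with the Gaussian concentration of Lipschitz functions. The choice of metric thus decides which observables concentrate, and a stronger metric gives a stronger result. When $d$ comes from a norm, Djellout, Guillin and Wu \cite{DGW} showed that
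\begin{equation}\label{DGW}
P\in{\bf T_1}(C)\text{ for some }C\iff\int e^{a\|x\|^2}dP<\infty\text{ for some }a>0 .
\end{equation}
If the integral is at most $2$, one may take $C=c_0/a$ with a universal $c_0$ (see also \cite{BV}). Since the norm is $1$-Lipschitz, ${\bf T_1}(C)$ also gives
\begin{equation}\label{mean}
\int\|x\|\,dQ\le\int\|x\|\,dP+\sqrt{2C\,H(Q|P)} .
\end{equation}

For semilinear parabolic SPDEs, quadratic transportation inequalities were proved by Wu and Zhang \cite{WZ} in the $L^2$-metric, and by Khoshnevisan and Sarantsev \cite{KS} and Shang and Zhang \cite{SZ} in the uniform metric. Li and Wang \cite[Theorem 3.1]{LW} treated locally monotone equations, in the sense of Liu and R\"ockner \cite{LR}, on a Gelfand triple $V\subset H\subset V^*$. For bounded noise and a dissipative drift with coercivity exponent $2$, they obtained ${\bf T_1}(C)$ on $L^2([0,T];V)$. Their examples are the Burgers equation on an interval and the $2$-D Navier-Stokes equation on a square. Gaussian integrability for the Burgers equation has recently been studied by variational methods in \cite{BFZ,DJP}; De Vecchi, Jan\'ak and Priola \cite{DJP} proved it in $C([0,T];L^2)$ for rough noise. For smooth noise, Boritchev \cite{Bo}, building on Biryuk \cite{Bi}, found the order in the viscosity of each fixed moment of the higher Sobolev norms. His constants depend on the order of the moment in an unspecified way, so these estimates do not decide \eqref{DGW}. Balkovsky, Falkovich, Kolokolov and Lebedev \cite{BFKL} predicted non-Gaussian tails for the derivatives of the solution at a point by an instanton computation.

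Our aim is to find out how far the metric of \cite{LW} can be strengthened. Rough noise is a trivial obstruction, so we take the data smooth in space. We prove three results.
\begin{itemize}
\item For the Burgers equation, under the smoothness and non-degeneracy conditions {\bf(B1)}, {\bf(B2)} below, we determine all metrics $L^q([0,T];W^{s,p})$, $s>1/p$, in which ${\bf T_1}(C)$ holds, endpoints included. We also find the order of the best constant in the viscosity (Theorem \ref{main}). For instance, $L^2([0,T];V)$ can be replaced by $L^2([0,T];H^s)$ exactly up to $s=3/2$.
\item The general theorem of \cite{LW} admits no gain of either smoothness or time integrability. A counterexample is obtained by adding a third velocity component to their Navier-Stokes example (Theorem \ref{duct}).
\item For the planar Navier-Stokes equation itself, with a suitable smooth noise, ${\bf T_1}(C)$ fails in $L^2([0,T];H^s)$ for $s>5/2$ (Theorem \ref{planar}). Here we do not reach a sharp threshold, and the range $1<s\le5/2$ is left open.
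\end{itemize}

Sect.~2 deals with the Burgers equation and ends with examples. Sect.~3 contains the two Navier-Stokes results. Throughout, $T>0$ is fixed, and $L^q(E)$ stands for $L^q([0,T];E)$ if $q<\infty$ and for $C([0,T];E)$ if $q=\infty$. The statement that a law satisfies ${\bf T_1}(C)$ on a path space includes that it is carried by this space.

\section{${\bf T_1}(C)$ for the stochastic Burgers equation in stronger metrics}

\subsection{The stochastic Burgers equation}
Let $H=L^2(0,1)$ and $V=W^{1,2}_0(0,1)$, and let $W$ be a cylindrical Wiener process on a separable Hilbert space $U$. For $\nu\in(0,1]$ consider
\begin{equation}\label{SBE}
dX_t=\big(\nu\partial_x^2X_t-X_t\partial_xX_t\big)dt+B(X_t)dW_t,\qquad X_0=u_0,
\end{equation}
with Dirichlet boundary conditions and deterministic $u_0$. For $\nu=1$ this is \cite[Example 3.5]{LW}, up to the substitution $X\to-X$.

We identify functions on $(0,1)$ with their odd extensions to $\TT=\rr/2\mathbb Z$. We write $|\cdot|_p$ for the norm of $L^p(\TT)$, $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\TT)$, and $(\mathsf H^m,\|\cdot\|_m)$ for the space of odd functions in $H^m(\TT)$. Our assumptions are the following.
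\begin{itemize}
\item[{\bf(B1)}] Smoothness: $B:H\to\mathcal L_2(U;H)$ is Lipschitz, and for every $m$,
$$u_0\in\mathsf H^m,\qquad \sup_{u\in H}\|B(u)\|_{\mathcal L_2(U;\mathsf H^m)}<\infty .$$
\item[{\bf(B2)}] One available direction: there are $\varphi\neq0$ and a bounded Borel map $g:H\to U$ such that $B(u)g(u)=\varphi$ for all $u\in H$.
\end{itemize}
Here $\mathcal L_2$ denotes the Hilbert-Schmidt operators. Every nonzero additive noise satisfies {\bf(B2)}. By \cite{LR}, equation \eqref{SBE} has a unique solution, whose law we call $P$.

Let $\Delta_j$, $j\ge0$, be the Littlewood-Paley blocks on $\TT$, with $\Delta_0$ containing the low frequencies. We say that a Banach space $E$ has \emph{index} $\sigma>0$ if $B^{\sigma+1}_{1,1}\subset E\subset B^\sigma_{\infty,\infty}$ continuously, that is,
\begin{equation}\label{index}
c\sup_j2^{j\sigma}|\Delta_ju|_\infty\le\|u\|_E\le C\sum_j2^{j(\sigma+1)}|\Delta_ju|_1 .
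\end{equation}
By the Besov embeddings, $W^{s,p}(\TT)$ has index $s-1/p$ whenever $1\le p\le\infty$ and $s>1/p$. The norm of $V$ corresponds to $\sigma=1/2$.

\subsection{The exact range of ${\bf T_1}(C)$}
For $\sigma>0$ and $1\le q\le\infty$, put
\begin{equation}\label{kappa}
\kappa=\min\Big\{\frac4{1+\sigma},\ \frac3{1+\sigma-1/q}\Big\}.
\end{equation}

\begin{theorem}\label{main}
Assume {\bf(B1)} and {\bf(B2)}. Let $E$ have index $\sigma>0$ and let $1\le q\le\infty$. There are positive constants $c_1,c_2,r_0$, independent of $\nu\in(0,1]$, with the following properties.
\begin{itemize}
\item[(a)] For all $r\ge r_0$,
$$\exp(-c_2r^\kappa)\le\pp\big(\nu^\sigma\|X\|_{L^q(E)}>r\big)\le\exp(-c_1r^\kappa).$$
\item[(b)] $P$ satisfies ${\bf T_1}(C)$ on $L^q(E)$ for some $C$ if and only if
\begin{equation}\label{range}
\sigma\le\min\Big\{1,\ \frac12+\frac1q\Big\}.
\end{equation}
In that case the least such $C$ lies between $c_1\nu^{-2\sigma}$ and $c_2\nu^{-2\sigma}$.
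\item[(c)] If $\kappa\ge1$, then in the metric of $L^q(E)$, for all $r\ge r_0$,
$$c_1\nu^{-\sigma}r^{1/\kappa}\le\sup\{W_1(Q,P):H(Q|P)\le r\}\le c_2\nu^{-\sigma}r^{1/\kappa}.$$
\end{itemize}
\end{theorem}

Heuristically, a shock of height $R$ has width $\nu/R$ and $E$-norm $R(R/\nu)^\sigma$. It costs entropy $R^3$ and lasts for a time $1/R$. One shock gives the second exponent in \eqref{kappa}, and a train of about $R$ shocks gives the first.

The proof uses three lemmas. Fix an integer $k\ge3$ with $k>\sigma+1$, and set
$$m=k+2,\qquad b=\sup_u\|B(u)\|_{\mathcal L_2(U;\mathsf H^m)},\qquad K=\max\big\{\|u_0\|_m,\ b\sqrt{T+2}\big\}.$$
In the rest of this section, $c$ and $C$ denote positive constants that do not depend on $\nu$ or on the parameters $N,R,n$.

The first lemma writes the noise as a bounded term plus a control of known cost. Strongly damped stochastic convolutions are a familiar device, see e.g.\ \cite{DD}.

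\begin{lemma}\label{split}
Let $G$ be predictable with $\|G_t\|_{\mathcal L_2(U;\mathsf H^m)}\le b$. For $N\ge1$ put $z_t=\int_0^te^{-N(t-s)}G_sdW_s$, so that
$$\int_0^tG_sdW_s=z_t+\int_0^tNz_s\,ds .$$
With probability at least $1-e^{-N}$,
$$\sup_{t\le T}\|z_t\|_m\le K\qquad\text{and}\qquad\int_0^T\|Nz_t\|_m^2dt\le K^2N .$$
\end{lemma}

\begin{proof}
It\^o's formula gives
$$\|z_t\|_m^2+2N\int_0^t\|z_s\|_m^2ds\le b^2T+L_t,$$
where $L$ is a continuous local martingale with $\langle L\rangle_t\le4b^2\int_0^t\|z_s\|_m^2ds$. Take $a=N/(2b^2)$. By the exponential martingale inequality, outside an event of probability at most $e^{-2ab^2}=e^{-N}$ we have $L_t\le\frac a2\langle L\rangle_t+2b^2$ for all $t$. There,
$\|z_t\|_m^2+N\int_0^t\|z_s\|_m^2ds\le b^2(T+2)$.
\end{proof}

We are thus led to the deterministic equation
\begin{equation}\label{det}
u(t)=u_0+\int_0^t\big(\nu u_{xx}-uu_x+h\big)ds+z(t),\qquad z(0)=0,\quad\sup_t\|z(t)\|_m\le K .
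\end{equation}
Here $z$ is continuous and $h$ is piecewise continuous with values in each of the spaces $\mathsf H^i$, $i\ge0$. By parabolic regularity, the unique weak solution is smooth in $x$, and $v=u-z$ is piecewise $C^1$ in $t$. As in \cite{Bi,Bo}, we start from the Oleinik-Kruzhkov one-sided bound. We need a form in which a single scalar function controls all norms at every time.

\begin{lemma}\label{major}
There are constants $K_1\ge1$ and $C$, depending only on $K$ and $k$, such that the solution of
\begin{equation}\label{ODE}
M'=-\tfrac12M^2+K_1\big(1+\|h\|_m\big),\qquad M(0)=K_1,
\end{equation}
satisfies, at every time and for every $j\ge0$,
\begin{equation}\label{blocks}
|u|_\infty\le CM,\qquad|\Delta_ju|_1\le CM2^{-j}\min\big\{1,(2^{-j}M/\nu)^{k-1}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Note that $M\ge1$. Put $w=v_x$ and $\mu(t)=\max_xw(t,x)\ge0$. As $w$ has mean zero and $v(t,0)=0$, we have $|v|_\infty\le|w|_1\le4\mu$. At a maximum point of $w(t,\cdot)$,
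$$w_t\le-(\mu+z_x)^2+|u|\,|z_{xx}|+|h_x|+|z_{xxx}|\le-\tfrac12\mu^2+K_1(1+\|h\|_m),$$
provided $K_1$ is large. The Lipschitz function $\mu$ therefore satisfies the same differential inequality almost everywhere. Taking also $K_1\ge\mu(0)$, we get $\mu\le M$. Hence
\begin{equation}\label{BV}
|u|_\infty+|u_x|_1\le CM .
\end{equation}

Write $[f]_a=\sup_j2^{ja}|\Delta_jf|_1$. We show by induction that
\begin{equation}\label{ind}
[u(t)]_a\le CM(t)\big(M(t)/\nu\big)^{a-1},\qquad a=1,\tfrac32,2,\dots,k .
\end{equation}
The cases $a=1$ and $a=k$ give \eqref{blocks}, and the case $a=1$ follows from \eqref{BV}. We use the standard estimates (see \cite[Chapter 2]{BCD})
$$[f^2]_a\le C|f|_\infty[f]_a\quad(a>0),\qquad[e^{\tau\partial_x^2}f]_{a+\beta}\le C\tau^{-\beta/2}[f]_a\quad(\beta\ge0,\ 0<\tau\le1).$$

Suppose that \eqref{ind} holds for some $a<k$ and all times. Fix $t$, and put $\bar M=M(t)$, $\delta=\nu/\bar M^2\le1/\bar M$ and $t_0=\max\{t-\delta,0\}$. Since $(1/M)'\le1/2$, we have $M\le2\bar M$ on $[t_0,t]$. Integrating \eqref{ODE} then gives
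$$\int_{t_0}^t(1+\|h\|_m)ds\le\bar M+2\bar M^2\delta\le3\bar M .$$
We estimate $[\cdot]_{a+1/2}$ of the terms in Duhamel's formula
$$v(t)=e^{\nu(t-t_0)\partial_x^2}v(t_0)+\int_{t_0}^te^{\nu(t-s)\partial_x^2}\Big(-\tfrac12(u^2)_x+h+\nu z_{xx}\Big)ds .$$
The first term contributes at most $C$ if $t_0=0$, and at most $C(\nu\delta)^{-1/4}\bar M(\bar M/\nu)^{a-1}$ otherwise. The quadratic term contributes at most
$$C\int_{t_0}^t(\nu(t-s))^{-3/4}|u|_\infty[u]_a\,ds\le C\nu^{-3/4}\delta^{1/4}\bar M\cdot\bar M(\bar M/\nu)^{a-1}.$$
The remaining terms contribute at most $C\bar M$, because $m-2=k$. Finally,
$$(\nu\delta)^{-1/4}=\nu^{-3/4}\delta^{1/4}\bar M=(\bar M/\nu)^{1/2}\ge1$$
and $[z]_k\le C$. This proves \eqref{ind} for $a+1/2$.
\end{proof}

Summing \eqref{blocks} over $j$ and using \eqref{index}, we obtain
\begin{equation}\label{sums}
\|u\|_E\le CM(M/\nu)^\sigma,\qquad\sum_j4^j|\Delta_ju|_1\le CM^2/\nu ,
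\end{equation}
and consequently
\begin{equation}\label{diss}
|u_x|_2^2\le C\sum_j4^j|\Delta_ju|_1|\Delta_ju|_\infty\le CM^3/\nu .
\end{equation}

The third lemma shows that a train of short pushes in the direction $\varphi$ attains these bounds, whatever the shape of $\varphi$. Given $\e\in(0,1)$, $R\ge1$ and an integer $n\ge1$, set
\begin{equation}\label{alpha}
\ell=\frac{\e}R+\frac1{\e R},\qquad\alpha(t)=\frac{R^2}\e\sum_{i=0}^{n-1}\mathbf 1_{[i\ell,\,i\ell+\e/R)}(t).
\end{equation}

\begin{lemma}\label{kicks}
There are $\e\in(0,1)$, $R_0$ and $c>0$, independent of $\nu$, such that the following holds. If $R\ge R_0$, $1\le n\le T/\ell$, and $h=\alpha\varphi+z$ in \eqref{det}, then
$$\nu^\sigma\|u\|_{L^q(E)}\ge cR^{1+\sigma}(n/R)^{1/q}.$$
\end{lemma}

\begin{proof}
Until $\e$ is fixed, the constants do not depend on it, and $R$ is large in terms of $\e$.

\emph{Step 1: the size of $M$.} Let $C_0=K_1(1+K)$. On an interval that starts at $t_*$ and on which $\alpha=0$, we have $M'\le-M^2/2+C_0$. By comparison,
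$$M(t)\le\frac2{t-t_*}+\sqrt{2C_0}.$$
Each pause lasts $1/(\e R)$, so $M(i\ell)\le3\e R$ for $0\le i\le n$. Within one period, $M$ increases by at most $K_1\|\varphi\|_mR+C_0\ell$. Thus $M\le CR$ on $[0,n\ell]$.

\emph{Step 2: dissipation in one period.} Fix $i<n$, and let $t_1=i\ell$, $t_2=t_1+\e/R$, $t_3=t_1+\ell$. By Step 1 and \eqref{blocks},
$$|u(t_1)|_2+|u(t_3)|_2\le C\e R .$$
Moreover $\langle\nu u_{xx}-uu_x,\varphi\rangle=\nu\langle u,\varphi_{xx}\rangle+\frac12\langle u^2,\varphi_x\rangle=O(R^2)$. Testing \eqref{det} with $\varphi$ on $[t_1,t_2]$ gives
$$\langle u(t_2),\varphi\rangle\ge R|\varphi|_2^2-C\e R-C .$$
We now fix $\e$ so small that, for large $R$,
$$|v(t_2)|_2\ge\tfrac23R|\varphi|_2,\qquad|v(t_3)|_2\le\tfrac13R|\varphi|_2 .$$
On $(t_2,t_3)$ we have $h=z$, and
$$\frac12\frac d{dt}|v|_2^2=-\nu|u_x|_2^2-\nu\langle u,z_{xx}\rangle-\tfrac12\langle u^2,z_x\rangle+\langle z,v\rangle=-\nu|u_x|_2^2+O(R^2).$$
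This interval has length $1/(\e R)$, so $\int_{t_2}^{t_3}\nu|u_x|_2^2dt\ge cR^2$ for large $R$. By \eqref{diss}, the integrand is at most $CR^3$. Hence
\begin{equation}\label{good}
|u_x(t)|_2^2\ge cR^3/\nu
\end{equation}
on a subset of $[t_2,t_3]$ of measure at least $c/R$.

\emph{Step 3: the norm of $E$.} Take a time at which \eqref{good} holds, and split the sum in \eqref{diss} at $2^j=\eta R/\nu$, where $\eta>0$. By \eqref{blocks}, each term is at most $C2^jR^2$, so the low frequencies contribute at most $C\eta R^3/\nu$. For the other terms, \eqref{index} gives $|\Delta_ju|_\infty\le C(\eta R/\nu)^{-\sigma}\|u\|_E$. Using \eqref{sums}, we find
$$c\frac{R^3}\nu\le C\eta\frac{R^3}\nu+C\frac{R^2}\nu\Big(\frac{\eta R}\nu\Big)^{-\sigma}\|u\|_E .$$
For a small fixed $\eta$ this yields $\|u\|_E\ge cR(R/\nu)^\sigma$. The bound holds on a set of times of measure at least $cn/R$, which proves the lemma.
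\end{proof}

\begin{proof}[The proof of Theorem \ref{main}]
Put $Z=\nu^\sigma\|X\|_{L^q(E)}$ and $\gamma=1+\sigma$.

\emph{The upper bound in} (a). Apply Lemma \ref{split} with $G_t=B(X_t)$. With probability at least $1-e^{-N}$, the path $X$ solves \eqref{det} with $h=Nz$ and $\int_0^T\|h\|_m^2dt\le K^2N$. Multiplying \eqref{ODE} by $M^2$ gives
$$\tfrac13(M^3)'+\tfrac14M^4\le K_1^2(1+\|h\|_m)^2,$$
so that
$$\sup_{t\le T}M^3+\int_0^TM^4dt\le CN .$$
By \eqref{sums}, $Z\le C\|M^\gamma\|_{L^q(0,T)}$. If $\gamma q\le4$, H\"older's inequality bounds this by $CN^{\gamma/4}$. If $\gamma q\ge4$, it is at most
$$C(\sup M)^{\gamma-4/q}\Big(\int_0^TM^4dt\Big)^{1/q}\le CN^{(\gamma-1/q)/3}.$$
In both cases $\pp(Z>CN^{1/\kappa})\le e^{-N}$ for all $N\ge1$, as required.

\emph{The lower bound in} (a). Take $\e,R,n$ as in Lemma \ref{kicks} and $\alpha$ as in \eqref{alpha}. The process $\alpha(t)g(X_t)$ is bounded. By Girsanov's theorem there is a probability $\qq\sim\pp$ under which
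$$\widetilde W_t=W_t-\int_0^t\alpha(s)g(X_s)ds$$
is a cylindrical Wiener process, and
$$H(\qq|\pp)=\frac12\ee^\qq\int_0^T\alpha(t)^2\|g(X_t)\|_U^2dt\le CnR^3 .$$
By {\bf(B2)}, $B(X_t)dW_t=\alpha(t)\varphi\,dt+B(X_t)d\widetilde W_t$. Apply Lemma \ref{split} under $\qq$ with $N=1$. It gives an event $A$ with $\qq(A)\ge1/2$ on which $X$ solves \eqref{det} with $h=\alpha\varphi+z$. We combine Lemma \ref{kicks} with the entropy inequality $\qq(A)\log(1/\pp(A))\le H(\qq|\pp)+\log2$ and get
$$\pp\big(Z\ge cR^\gamma(n/R)^{1/q}\big)\ge\pp(A)\ge\exp(-CnR^3).$$
The choices $n=1$ and $n=\lfloor T/\ell\rfloor$ give, for all large $R$,
$$\pp\big(Z\ge cR^{\gamma-1/q}\big)\ge e^{-CR^3},\qquad\pp\big(Z\ge cR^\gamma\big)\ge e^{-CR^4}.$$
These are the two exponents in \eqref{kappa}, and (a) follows.

\emph{Part} (c). By (a), $\ee e^{cZ^\kappa}\le C$ and $\ee Z\le C$. Regard $Z$ as a function on the path space. The variational formula for the entropy gives $\int Z^\kappa dQ\le C(1+H(Q|P))$. Since $\kappa\ge1$,
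$$\nu^\sigma W_1(Q,P)\le\int Z\,dQ+\ee Z\le C\big(1+H(Q|P)\big)^{1/\kappa}.$$
Conversely, let $Q=P(\,\cdot\,|Z>y)$ with $y$ large. Then $H(Q|P)\le Cy^\kappa$ by (a), while $\nu^\sigma W_1(Q,P)\ge y-\ee Z\ge y/2$. It remains to choose $y$ with $Cy^\kappa=r$.

\emph{Part} (b). Condition \eqref{range} means $\kappa\ge2$. If $\kappa<2$, the lower bound in (a) shows that $\ee e^{aZ^2}=\infty$ for every $a>0$, and ${\bf T_1}(C)$ fails by \eqref{DGW}. If $\kappa\ge2$, then $\ee e^{aZ^2}\le2$ for some $a>0$ independent of $\nu$. Hence $P\in{\bf T_1}(c_0a^{-1}\nu^{-2\sigma})$. The lower bound on the constant follows from (c) with $r=r_0$.
\end{proof}

\subsection{Examples}
We keep the assumptions {\bf(B1)} and {\bf(B2)}.

\begin{example}[The metric of \cite{LW}]
For $L^2([0,T];V)$ we have $\sigma=1/2$ and $\kappa=8/3$. The best constant in ${\bf T_1}(C)$ is of order $\nu^{-1}$. For large entropy, the power $H(Q|P)^{1/2}$ can be replaced by $H(Q|P)^{3/8}$, and by no smaller power.
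\end{example}

\begin{example}[$L^2$-metrics]
For $s>1/2$, ${\bf T_1}(C)$ holds on $L^2([0,T];H^s)$ exactly when $s\le3/2$. It also holds on $L^2([0,T];W^{1,\infty})$, but not on $L^q([0,T];W^{1,\infty})$ for any $q>2$. In both endpoint spaces the best constant is of order $\nu^{-2}$.
\end{example}

\begin{example}[Uniform metrics]
${\bf T_1}(C)$ holds on $C([0,T];V)$. It fails on $C([0,T];H^s)$ for $s>1$ and on $C([0,T];W^{1,p})$ for $p>2$. For $C([0,T];W^{i,\infty})$ the exponent is $\kappa=3/(i+1)$, which agrees with the prediction of \cite{BFKL} for the $i$-th derivative at a point.
\end{example}

\section{Failure of ${\bf T_1}(C)$ for Navier-Stokes flows in stronger metrics}

From now on $\Lambda=(0,1)^2$, $H^s=H^s(\Lambda)$, and $|\cdot|_p$ is the norm of $L^p(\Lambda)$. As in \cite[Example 3.6]{LW}, $V$ consists of the divergence-free fields in $W_0^{1,2}(\Lambda;\rr^2)$, $H$ is its closure in $L^2$, and $P_H$ is the orthogonal projection onto $H$.

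\subsection{Flow in a square duct}
A flow in $\Lambda\times\rr$ that does not depend on the third coordinate consists of a cross flow $u$ and an axial velocity $\theta$. Let $(r,\vartheta)$ be polar coordinates about $x^*=(\frac12,\frac12)$, and let $I=(\frac18,\frac14)$. Choose $\omega\in C_c^\infty(0,\frac12)$ with $\omega(r)=r$ on $I$, and put
$$\phi(x)=\omega(r)(x-x^*)^\perp,\qquad\psi(x)=\sin(2\pi x_1)\sin(\pi x_2).$$
Then $\phi,\Delta\phi\in V$, $\phi\cdot\nabla=\omega(r)\partial_\vartheta$, and $(\phi\cdot\nabla)\phi$ is a gradient. Given independent real Brownian motions $W^1,W^2,W^3$, let $X=(u,\theta)$ solve
\begin{equation}\label{ducteq}
\begin{aligned}
du&=P_H\big(\Delta u-(u\cdot\nabla)u\big)dt+\phi\,dW^1+\Delta\phi\,dW^2,\\
d\theta&=\big(\Delta\theta-u\cdot\nabla\theta\big)dt+\psi\,dW^3,
\end{aligned}
\end{equation}
with $X=0$ on $\partial\Lambda$ and $X_0=0$.

The trilinear form $\int_\Lambda(u\cdot\nabla)Y\cdot Z\,dx$ is antisymmetric in $Y,Z$ and is bounded by $|u|_4|\nabla Y|_2|Z|_4$, also when $Y,Z$ have three components. The verification for the $2$-D Navier-Stokes equation in \cite{LR,LW} therefore applies on the triple built from $V\times W_0^{1,2}\subset H\times L^2$. So \eqref{ducteq} meets the hypotheses of \cite[Theorem 3.1]{LW}, with $\alpha=\beta=2$, $K_3=0$ and $\rho(v)=C|v|_4^4$ in the notation used there.

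\begin{theorem}\label{duct}
Let $2\le q\le\infty$ and $s\ge1$. The law of the solution of \eqref{ducteq} satisfies ${\bf T_1}(C)$ on $L^q(H^s)$ for some $C$ if and only if $q=2$ and $s=1$.
\end{theorem}

By the usual theory of strong solutions, the paths lie in $C([0,T];H^1)\cap L^2(H^2)$, so the failure near $(2,1)$ is not due to a lack of regularity. We use that $\theta$ is Gaussian given $u$. The same structure underlies the heavy tails of Majda's random shear model \cite{Maj,BM}. Step 3 below is an elementary instance of enhanced dissipation, for which see Constantin, Kiselev, Ryzhik and Zlato\v s \cite{CKRZ}.

\begin{proof}[The proof of Theorem \ref{duct}]
The case $(q,s)=(2,1)$ is \cite[Theorem 3.1]{LW}. In all other cases $sq>2$. Suppose that the law $P$ satisfies ${\bf T_1}(C_*)$ on $L^q(H^s)$, and write $\|\cdot\|$ for the norm of this space. For $w\in C([0,T];H)\cap L^2(V)$, let $\Theta[w]$ solve
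$$\partial_t\Theta=\Delta\Theta-w\cdot\nabla\Theta+\mathbf 1_{[0,T/2]}(t)\,\psi,\qquad\Theta|_{\partial\Lambda}=0,\qquad\Theta(0)=0 .$$
The energy identity gives, with $C$ independent of $w$,
\begin{equation}\label{energy}
\sup_{t\le T}|\Theta[w]|_2^2+\int_0^T\|\Theta[w]\|_{H^1}^2dt\le C .
\end{equation}

\emph{Step 1: an almost sure bound.} Let $A$ be an event of positive probability determined by $(W^1,W^2)$. Condition on $A$ and add $\lambda\min\{t,T/2\}$ to $W^3$, where $\lambda>0$. The solution becomes $(u,\theta+\lambda\Theta[u])$. Relative entropy does not increase under measurable maps, so the law $Q$ of this solution satisfies
$$H(Q|P)\le\log\frac1{\pp(A)}+\frac{\lambda^2T}4 .$$
By \eqref{mean} and the triangle inequality,
$$\lambda\,\ee\big[\|\Theta[u]\|\,\big|\,A\big]\le\ee\big[\|\theta\|\,\big|\,A\big]+\ee\|X\|+\sqrt{2C_*H(Q|P)} .$$
The two expectations on the right are finite by \eqref{DGW}. Divide by $\lambda$ and let $\lambda\to\infty$. As $A$ is arbitrary, we obtain
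\begin{equation}\label{as}
\|\Theta[u]\|\le\sqrt{C_*T/2}\qquad\text{almost surely}.
\end{equation}

\emph{Step 2: passage to rotating flows.} The cross flow $u\in C([0,T];H)$ is a continuous function of the path $(W^1,W^2)$ in the uniform norm. This is the standard continuity for additive noise, obtained by subtracting the noise and applying the energy estimate (see \cite[Chapter 2]{KuS}). Let $a_n(t)=n(t-T/2)_+$. The path $(a_n(t),-\int_0^ta_n\,ds)$ produces $u=a_n\phi$.

Wiener measure has full support. Hence, for each $n$, there are $w_i\to a_n\phi$ in $C([0,T];H)$ for which the bound in \eqref{as} holds. By \eqref{energy} and uniqueness for the limiting linear equation, $\Theta[w_i]$ converges weakly in $L^2(H^1)$ to $\Theta_n:=\Theta[a_n\phi]$. Lower semicontinuity gives $\|\Theta_n\|\le\sqrt{C_*T/2}$ for all $n$.

Now use $\|\Theta\|_{H^1}\le C|\Theta|_2^{1-1/s}\|\Theta\|_{H^s}^{1/s}$, \eqref{energy} and H\"older's inequality in time. Uniformly in $n$ and $0<\delta\le T/2$,
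\begin{equation}\label{equi}
\int_{T/2}^{T/2+\delta}\|\Theta_n\|_{H^1}^2dt\le C\delta^{1-2/(sq)} .
\end{equation}

\emph{Step 3: fast rotation destroys the first angular mode.} For $t\in J:=(T/2,T)$ and $r\in I$, put
$$f_n(t,r)=\int_0^{2\pi}\Theta_n(t,r,\vartheta)e^{-i\vartheta}d\vartheta .$$
With $D_r=\partial_r^2+r^{-1}\partial_r-r^{-2}$,
\begin{equation}\label{mode}
\partial_tf_n=D_rf_n-in(t-T/2)\,r\,f_n .
\end{equation}
The functions $F_n(t,r,r')=f_n(t,r)\overline{f_n(t,r')}$ are bounded in $L^2(J\times I^2)$ by \eqref{energy}. They satisfy
$$i(t-T/2)(r-r')F_n=\frac1n\big(D_r+D_{r'}-\partial_t\big)F_n .$$
The right side tends to zero in the sense of distributions. Every weak limit point of $F_n$ thus vanishes almost everywhere, so $F_n\rightharpoonup0$. Testing with $e(r)e(r')$ gives
$$\int_J\Big|\int_If_n(t,r)e(r)\,dr\Big|^2dt\longrightarrow0\qquad\text{for every real }e\in L^2(I).$$
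Moreover $f_n$ is bounded in $L^2(J;H^1(I))$. Expanding in the cosine basis of $L^2(I)$, we conclude that $f_n\to0$ strongly in $L^2(J\times I)$.

\emph{Step 4: the contradiction.} Fix a real nonzero $\chi\in C_c^\infty(I)$ and let $y_n(t)=\int_I\chi^2|f_n|^2dr$. Since $\psi$ is a Dirichlet eigenfunction, $\Theta_n(T/2)$ is a positive multiple of $\psi$ that does not depend on $n$. For $r\in I$, $\psi$ has the sign of $-\cos\vartheta$. Hence $y_n(T/2)=y_*>0$, with $y_*$ independent of $n$.

The last term of \eqref{mode} does not contribute to $y_n'$, so integration by parts gives $|y_n'|\le C\|\Theta_n\|_{H^1}^2$. By \eqref{equi} and $sq>2$, there is $\delta>0$ such that $y_n\ge y_*/2$ on $[T/2,T/2+\delta]$ for all $n$. This contradicts Step 3.
\end{proof}

\subsection{The stochastic $2$-D Navier-Stokes equation}
A planar flow has no passive component, but the wall gives another obstruction. For a vector field $v$ put $S(v)=\int_\Lambda(v_1^2-v_2^2)dx$. Let $\zeta\in C_c^\infty(\Lambda;\rr^2)$ be divergence-free with $S(\zeta)\ne0$; a sufficiently elongated vortex is an example. For a fixed $\nu>0$ and a real Brownian motion $W$, consider
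\begin{equation}\label{NS}
dX_t=P_H\big(\nu\Delta X_t-(X_t\cdot\nabla)X_t\big)dt+\zeta\,dW_t,\qquad X_0=0,
\end{equation}
with $X=0$ on $\partial\Lambda$. Constants may now depend on $\nu$.

\begin{theorem}\label{planar}
If $s>5/2$, the law of the solution of \eqref{NS} does not satisfy ${\bf T_1}(C)$ on $L^2(H^s)$ for any $C$.
\end{theorem}

We do not determine for which $s>5/2$ the paths belong to $L^2(H^s)$. The proof shows that whenever they do, the norm has no Gaussian moment. The following lemma rests on the classical fact that the vorticity of a no-slip flow is orthogonal to harmonic functions \cite{QV}.

\begin{lemma}\label{wall}
Let $5/2<s'<3$. If a path of \eqref{NS} belongs to $L^2(H^{s'})$, then $|S(X_t)|\le C\|X_t\|_{H^{s'}}$ for almost every $t$, where $C$ depends only on $\nu$ and $s'$.
\end{lemma}

\begin{proof}
Put $\beta=s'-2\in(\frac12,1)$, and let $\tau$ be the positively oriented unit tangent to $\partial\Lambda$. By the trace theorem,
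$$\mathcal L(F)=\int_\Lambda(x_1F_1-x_2F_2)\,dx+\int_{\partial\Lambda}x_1x_2\,F\cdot\tau$$
is a bounded functional on $H^\beta(\Lambda;\rr^2)$. For smooth $F$, Green's formula gives $\mathcal L(F)=\int_\Lambda x_1x_2\operatorname{curl}F\,dx$. By density, $\mathcal L(\nabla p)=0$ for all $p\in H^{1+\beta}$. Also $\mathcal L$ vanishes on $V$, because $(x_1,-x_2)$ is a gradient.

The function $G=\nu\Delta X-(X\cdot\nabla)X$ belongs to $L^1(H^\beta)$. For almost every $t$ we have $X_t-\zeta W_t\in V$, and the Helmholtz decomposition gives
$$\int_0^tG\,dt'=X_t-\zeta W_t+\nabla p_t .$$
This identity shows that $p_t\in H^{1+\beta}$. Applying $\mathcal L$ and differentiating in $t$, we get $\mathcal L(G_t)=0$ almost everywhere. The field $(X_t\cdot\nabla)X_t$ has zero trace, and integration by parts gives $\mathcal L((X_t\cdot\nabla)X_t)=-S(X_t)$. Thus $S(X_t)=-\nu\mathcal L(\Delta X_t)$, and the bound follows.
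\end{proof}

\begin{proof}[The proof of Theorem \ref{planar}]
Suppose that the inequality holds. For $\e\in(0,1)$ and $R\ge1/\e$, let $X^R$ be the solution driven by $W_t+R^2\min\{t,\e/R\}$. Its law has entropy at most $R^3/2$ relative to that of $X$. So $X^R\in L^2(H^s)$ almost surely, and \eqref{mean} gives
\begin{equation}\label{up}
\ee\|X^R\|_{L^2(H^s)}\le CR^{3/2}.
\end{equation}

For $t\le\e/R$ put $a=R^2t\le\e R$ and $Y=X^R-a\zeta$. With $\langle\cdot,\cdot\rangle$ the scalar product of $L^2(\Lambda)$,
$$\langle\Delta X^R,Y\rangle\le Ca|Y|_2,\qquad\big|\langle(X^R\cdot\nabla)X^R,Y\rangle\big|=a\big|\langle(X^R\cdot\nabla)\zeta,Y\rangle\big|\le Ca(a+|Y|_2)|Y|_2 .$$
It\^o's formula yields
$$\frac d{dt}\ee|Y_t|_2^2\le C\e R\,\ee|Y_t|_2^2+C(\e R)^3,$$
with $C$ independent of $\e$ and $R$. By Gronwall's lemma, $\ee|Y_t|_2^2\le C\e^4R^2$. Therefore
$$\ee|X^R_t|_2\le CR,\qquad\ee\big|S(X_t^R)-a^2S(\zeta)\big|\le C\e^3R^2 .$$
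On the interval $J_R=[\e/(2R),\e/R]$ we have $a\ge\e R/2$. Fixing a small $\e$, we get $\ee|S(X^R_t)|\ge cR^2$ there.

Choose $5/2<s'<\min\{s,3\}$. By Lemma \ref{wall}, interpolation and H\"older's inequality, for almost every $t\in J_R$,
$$cR^2\le\ee\|X_t^R\|_{H^{s'}}\le CR^{1-s'/s}\big(\ee\|X_t^R\|_{H^s}\big)^{s'/s}.$$
Thus $\ee\|X^R_t\|_{H^s}\ge cR^{1+s/s'}$ on $J_R$, and the Cauchy-Schwarz inequality gives
$$\ee\|X^R\|_{L^2(H^s)}\ge|J_R|^{-1/2}\int_{J_R}\ee\|X_t^R\|_{H^s}dt\ge cR^{1/2+s/s'}.$$
Since $s>s'$, this contradicts \eqref{up} as $R\to\infty$.
\end{proof}

\end{document}
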